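\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\W}{\boldsymbol{W}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\Cb}{\boldsymbol{C}}
\newcommand{\Gb}{\boldsymbol{G}}
\newcommand{\Pb}{\boldsymbol{P}}
\newcommand{\Ub}{\boldsymbol{U}}
\newcommand{\Vb}{\boldsymbol{V}}
\newcommand{\Hb}{\boldsymbol{H}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\Rs}{R_{\mathrm{sparse}}}
\newcommand{\Rd}{R_{\mathrm{dense}}}
\newcommand{\Rb}{R_{\mathrm{budget}}}

\begin{document}
\pagestyle{plain}
\title{Online PCA with Extra Dimensions:\\ Sharp Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The known lower bounds for online PCA assume that the algorithm and the
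comparator use subspaces of the same dimension $k$. We determine how far the
regret can be lowered when the algorithm may use $h>k$ dimensions. For $T$ unit
vectors in $\mathbb{R}^n$ and fixed $k<h$, the minimax regret is
\[
(1+o(1))\Big(\frac{k}{\eta}+k\Big)\ln\min\{n,T\},
\qquad\text{where }\ \frac{e^\eta-1}{\eta}=\frac hk .
\]
Our bounds are non-asymptotic and also give the leading constant when $k$ and
$h$ grow. The coefficient $k/\eta$ is exactly what diagonal instances can force.
The remaining $k$ comes from a new adversary that keeps rotating the principal
subspace. Thus the usual reduction to sets of experts, which is tight up to
constants for $h=k$, loses the factor $1+\eta$, and this factor is unbounded.
The matching algorithm adds a log-determinant barrier to the gain version of
Matrix Exponentiated Gradient.

We also find the leading constant for sequences with a loss budget and for dense
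instances. In the budget case we determine the minimax regret up to a constant
factor for all $k<h<n$.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) looks for a $k$-dimensional subspace that
lies close to given unit vectors $\x_1,\ldots,\x_T\in\mathbb{R}^n$. In its
online version \cite{pca}, the algorithm commits to a random projection matrix
$\Pb_t$ before it sees $\x_t$, and then pays the compression loss
\[
\|\x_t-\Pb_t\x_t\|_2^2=\tr\big((\I-\Pb_t)\,\x_t\x_t^\top\big).
\]
Its \emph{regret} is its expected total loss minus the total loss of the best
fixed projection of rank $k$.

Nie, Kot{\l}owski and Warmuth \cite{nkw,nkwj} solved this problem up to constant
factors when $\Pb_t$ also has rank $k$. For $k\le n/2$ and $T\ge k$ the minimax
regret is $\Theta(\sqrt{kT})$. If the loss of the comparator is limited by a
\emph{budget} $B\ge k$, it is $\Theta(\sqrt{kB})$. Both rates are attained by
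the Matrix Exponentiated Gradient (MEG) algorithm. All their lower bounds use
diagonal instances, for which PCA is the problem of choosing a set of experts.
In this sense, not knowing the eigenvectors costs only a constant factor.

These rates can only be beaten by giving the algorithm more resources, and the
obvious resource in a compression problem is a few more components. We therefore
let $\Pb_t$ have rank $h=k+s$, while the comparator keeps rank $k$. Define
$\eta>0$ and the effective size $N$ of the problem by
\begin{equation}\label{eq:def}
\frac{e^\eta-1}{\eta}=\frac hk,
\qquad\qquad
N=\min\Big\{\frac nh,\ \frac{s^2}{h^2}\cdot\frac Tk\Big\}.
\end{equation}
Our main result is that for $N\ge9$,
\begin{equation}\label{eq:main}
\text{minimax regret}\;=\;\Big(\frac k\eta+k\Big)\big(\ln N\pm O(\ln\ln N)\big).
\end{equation}
Here and throughout, the constants hidden in $O$, $\Omega$ and $\Theta$ are
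absolute. The same formula holds with a budget $B$ in place of $T$. For diagonal
instances, the minimax regret is instead
\begin{equation}\label{eq:maindiag}
\frac k\eta\,\big(\ln N\pm O(\ln\ln N)\big)\pm O(k).
\end{equation}
For example, when a plane competes with the best line, the minimax regret is
asymptotic to $1.79\ldots\times\ln\min\{n,T\}$, and diagonal instances force
only $0.79\ldots\times\ln\min\{n,T\}$.

The two terms of \eqref{eq:main} react differently to extra dimensions. The
coefficient $k/\eta$ is about $k^2/(2s)$ for $s\ll k$ and about $k/\ln(h/k)$ for
$h\gg k$. The coefficient $k$, which is the price of the unknown eigenvectors,
does not decrease with $h$ at all. Consequently, $h=\sqrt{kn}$ dimensions give
regret $O(k)$ on diagonal sequences of any length (when $n\gg k$), whereas the
same guarantee for PCA requires $h=\Omega(n)$.

\subsubsection*{Related work and our contribution:}
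The closest work is \cite{nkw,nkwj}, which builds on \cite{meg,pca}. Later
papers reduce the running time \cite{gauss,ftcl} or the feedback
\cite{bandit,bandit2}, and keep the two ranks equal. Faster rates are known
under assumptions on the data. Garber \cite{garber} obtains polylogarithmic
regret for perturbed stochastic data with an eigengap. For i.i.d.\ data, Reiss
and Wahl \cite{rw} bound the excess risk by rates between $T^{-1/2}$ and
$T^{-1}$, depending on the spectrum. Haas et al.\ \cite{super} enlarge the
estimated subspace so that a wider eigengap governs its error. Comparing an
online algorithm to a comparator with fewer resources goes back to the work of
Sleator and Tarjan on paging \cite{st}. We know of no published worst-case
regret bounds for PCA with $h>k$. For $s\le k\ll n$ and long sequences, the
arguments of \cite{pca,nkw} adapt to give $\Omega(k^2/s)$ and $O(kn/s)$ (see
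Lemma~\ref{lem:short} and Theorem~\ref{th:large}). By \eqref{eq:main}, the
correct order is $(k^2/s)\ln(n/k)$.

Our lower bound has two phases. The first follows the classical plan of giving
random gains to experts \cite{book,nkw}, and we analyze it in the large
deviation range. The second is new. Each of its instances mixes a current
principal direction with a random direction orthogonal to the principal
subspace. The comparator profits by turning slightly towards the random
direction, which the algorithm cannot anticipate. Moves orthogonal to the
current state, and the harmonic sums that arise from curvature, are familiar
from games on the Euclidean ball \cite{abrt,tw}.

The upper bound also uses known parts: a shifted entropy \cite{bcns}, the
log-determinant regularizer, used for bandit PCA in \cite{bandit}, and the idea
of adding a barrier to an entropy \cite{bcl}. The new step is
Lemma~\ref{lem:step}. It shows that a barrier on $\I-\W$ pays for all rotations
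of the parameter $\W$, with no loss in the leading constant.

\subsubsection*{Outline of the paper:}
Section~\ref{sec:alg} gives the algorithm and its regret bounds.
Section~\ref{sec:lower} gives the lower bounds, first for sparse and then for
dense instances, and derives the minimax regrets. Section~\ref{sec:conc} lists
what remains open.

\section{The online algorithm}\label{sec:alg}

Throughout, $1\le k<h<n$ and $s=h-k$. Except in Section~\ref{sec:large}, we
assume $h\le n/2$. We write $\Lambda(\Cb)$ for the sum of the $k$ largest
eigenvalues of $\Cb$, and
$\mathcal{W}_j=\{\W:\ 0\preceq\W\preceq\I,\ \tr\W=j\}$ for the convex hull of
the projections of rank $j$.

\medskip\noindent{\bf Instances and regrets:}
As in \cite{nkw}, a positive semi-definite instance $\X_t$ is called
\emph{sparse} if $\tr\X_t\le1$ and \emph{dense} if $\X_t\preceq\I$. The loss is
linear in $\Pb_t$, so an algorithm is described by its mean predictions
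$\Gb_t=\E[\Pb_t]\in\mathcal{W}_h$, which are functions of the past instances.
Its regret is the \emph{gain} of the comparator minus its own gain:
\[
\Lambda\Big(\sum_t\X_t\Big)-\sum_t\tr(\Gb_t\X_t).
\]
We also allow predictions $0\preceq\Gb_t\preceq\I$ of trace less than $h$, since
raising their eigenvalues can only help.

For positive integers $T$ and $B$, let $\Rs(T)$ and $\Rd(T)$ be the minimax
regrets on sparse and on dense sequences of length at most $T$. (Requiring
length exactly $T$ changes nothing: appending $\ub\ub^\top$ for a top unit
eigenvector $\ub$ of the sum never lowers the regret.) Let $\Rb(B)$ be the
minimax regret on dense sequences of any finite length on which the best rank
$k$ projection has loss at most $B$. Clearly
\begin{equation}\label{eq:TB}
\Rs(T)\le\Rb(T).
\end{equation}
In statements about $\Rb(B)$, the number $N$ is given by \eqref{eq:def} with
$T=B$.

We abbreviate $\sigma=s/h$, $r=1+1/\eta$ and $\phi(x)=(e^x-1)/x$. Thus the
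coefficient in \eqref{eq:main} is $kr$. We will use
\begin{equation}\label{eq:eta}
\ln\frac hk\le\eta,
\qquad\qquad
\frac1{2\sigma}\le r\le\frac3{2\sigma}.
\end{equation}
The first inequality is $\phi(\eta)\le e^\eta$. The others follow from
$2\sigma\le\eta\le2s/k$. These two bounds restate $1/\phi(\eta)\ge1-\eta/2$
(that is, $\tanh\frac\eta2\le\frac\eta2$) and $\phi(\eta)\ge1+\eta/2$.

\subsection{Gain MEG with a barrier}

With learning rate $\alpha$, the gain version of MEG earns a fraction
$1/\phi(\alpha)$ of the comparator's gain, up to an additive term. This suggests
spending the extra dimensions on multiplying its parameter by $\phi(\alpha)$.
The eigenvalues of the product must then be capped at one. Capping is harmless
for diagonal instances. In general it leaves unpaid the part of the instance
that connects capped and uncapped directions, and we add a barrier to cover this
part.

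Fix $\alpha,\delta,\eps>0$, and let $\rho=\phi(\alpha)$ and
\[
\psi(w)=\frac1\alpha(w+\delta)\ln(w+\delta)-(1+\eps)\ln(1+\eps-w).
\]
The Bregman divergence of $\W\mapsto\tr\psi(\W)$ is
\[
\Delta_\psi(\W',\W)=\frac1\alpha\,\Delta(\Vb',\Vb)+(1+\eps)\,\Gamma(\Ub',\Ub).
\]
Here $\Vb=\W+\delta\I$ and $\Ub=(1+\eps)\I-\W$, the matrices $\Vb',\Ub'$ are
formed from $\W'$ in the same way, and
\begin{align*}
\Delta(\Vb',\Vb)&=\tr\big(\Vb'\ln\Vb'-\Vb'\ln\Vb-\Vb'+\Vb\big),\\
\Gamma(\Ub',\Ub)&=\tr\big(\Ub'\Ub^{-1}-\I\big)-\ln\det\big(\Ub'\Ub^{-1}\big).
\end{align*}
Both $\Delta$ and $\Gamma$ are non-negative on positive definite matrices. The
algorithm keeps a parameter of trace $k$:
\begin{equation}\label{eq:update}
\W_1=\frac kn\I,\qquad
\W_{t+1}=\argmax_{\W\in\mathcal{W}_k}\ \big(\tr(\W\X_t)-\Delta_\psi(\W,\W_t)\big).
\end{equation}
Its predictions are specified in Theorem~\ref{th:upper}. We first analyze one
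update.

\begin{lemma}\label{lem:step}
Let $0\preceq\W,\W',\X\preceq\I$. Split an orthonormal eigenbasis of $\W$ into
two parts, either of which may be empty, and write all matrices in the
corresponding $2\times2$ block form. Then
\begin{multline*}
\tr(\W'\X)-\Delta_\psi(\W',\W)\;\le\;\tr\X_{11}
+\tr\big((\rho\W_{22}+(\rho-1)\delta\I)\X_{22}\big)\\
+\eps\min\{\tr\X_{11},\tr\X_{22}\}.
\end{multline*}
If $\X_{12}=0$, this also holds with the term $\Gamma$ removed from
$\Delta_\psi$.
\end{lemma}

\begin{proof}
Let $\Y$ agree with $\X$ in block $22$ and be zero elsewhere. We charge $\Y$ to
the entropy and $\X-\Y$ to the barrier.

For $\Y$ we follow \cite{meg}. We use
$\Delta(\Vb',\exp(\ln\Vb+\alpha\Y))\ge0$, then the Golden--Thompson inequality
$\tr e^{\boldsymbol{A}+\boldsymbol{B}}\le\tr(e^{\boldsymbol{A}}e^{\boldsymbol{B}})$
for symmetric matrices, and then $e^{\alpha\Y}\preceq\I+(e^\alpha-1)\Y$:
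\[
\alpha\tr(\Vb'\Y)-\Delta(\Vb',\Vb)
\le\tr\exp(\ln\Vb+\alpha\Y)-\tr\Vb
\le(e^\alpha-1)\tr(\Vb\Y).
\]
Dividing by $\alpha$ and subtracting $\delta\tr\Y$ gives
\begin{equation}\label{eq:ent}
\tr(\W'\Y)-\frac1\alpha\Delta(\Vb',\Vb)
\le\tr\big((\rho\W_{22}+(\rho-1)\delta\I)\X_{22}\big).
\end{equation}

The rest of the gain is
\begin{equation}\label{eq:rest}
\tr(\W'(\X-\Y))=\tr(\W'_{11}\X_{11})+2\tr(\W'_{12}\X_{21}).
\end{equation}
If $\X_{12}=0$, this is at most $\tr\X_{11}$, which proves the last claim. In
general, put $\Hb=\W'_{21}(\Ub'_{11})^{-1}\W'_{12}\succeq0$. Expanding
$\|(\Ub'_{11})^{-1/2}\W'_{12}-(\Ub'_{11})^{1/2}\X_{12}\|_F^2\ge0$ yields
\[
2\tr(\W'_{12}\X_{21})\le\tr\Hb+\tr\big((\I-\W'_{11})\X_{12}\X_{21}\big)
+\eps\tr(\X_{12}\X_{21}).
\]
The diagonal blocks of $\X^2\preceq\X$ show that $\X_{12}\X_{21}\preceq\X_{11}$
and $\X_{21}\X_{12}\preceq\X_{22}$. Since $\I-\W'_{11}\succeq0$, we obtain from
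\eqref{eq:rest}
\begin{equation}\label{eq:bar}
\tr(\W'(\X-\Y))\le\tr\X_{11}+\eps\min\{\tr\X_{11},\tr\X_{22}\}+\tr\Hb.
\end{equation}
Finally, $\Ub$ is block diagonal, and $\Ub'_{22}-\Hb$ is the Schur complement of
$\Ub'_{11}$ in $\Ub'$. It is positive definite, and
$\det\Ub'=\det\Ub'_{11}\cdot\det(\Ub'_{22}-\Hb)$. Therefore
\[
\Gamma(\Ub',\Ub)=\Gamma(\Ub'_{11},\Ub_{11})+\Gamma(\Ub'_{22}-\Hb,\Ub_{22})
+\tr(\Hb\Ub_{22}^{-1})\ \ge\ \frac{\tr\Hb}{1+\eps},
\]
where we used $\Ub_{22}\preceq(1+\eps)\I$. Together with \eqref{eq:ent} and
\eqref{eq:bar}, this proves the lemma. \qed
\end{proof}

\subsection{The regret bounds}

We write $\min\{\I,\boldsymbol{A}\}$ for the matrix $\boldsymbol{A}$ with its
eigenvalues capped at one.

\begin{theorem}\label{th:upper}
Let $\gamma=(\rho-1)\delta+\eps$ and
\[
A=\frac k\alpha\ln\Big(1+\frac1\delta\Big)+k\ln\Big(1+\frac1\eps\Big).
\]
On dense sequences, the update \eqref{eq:update} has the following guarantees.
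\begin{enumerate}
\item[(a)] If $\rho k+\gamma n\le h$, then the predictions
$\Gb_t=\min\{\I,\rho\W_t+\gamma\I\}$ have regret at most $A$.
\item[(b)] If $\rho k+\gamma h\le h$, then the predictions
$\Gb_t=\min\{\I,\rho\W_t/(1-\gamma)\}$ have regret at most
$(A+\gamma B)/(1-\gamma)$ on sequences with budget $B$.
\item[(c)] If $\rho k+(\rho-1)\delta n\le h$, then the predictions
$\Gb_t=\min\{\I,\rho\W_t+(\rho-1)\delta\I\}$ have regret at most $A+\eps kT$ on
sequences of length at most $T$.
\end{enumerate}
For diagonal instances, the same bounds are achievable without the second term
of $A$.
\end{theorem}

\begin{proof}
In each case the hypothesis ensures $\tr\Gb_t\le h$. Let $\Pb$ be the best
projection of rank $k$. First-order optimality in \eqref{eq:update} gives
\[
\tr(\Pb\X_t)-\Delta_\psi(\Pb,\W_t)+\Delta_\psi(\Pb,\W_{t+1})
\le\tr(\W_{t+1}\X_t)-\Delta_\psi(\W_{t+1},\W_t).
\]
Call the right-hand side $g_t$. Since $\W_1$ is a multiple of $\I$ and has the
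same trace as $\Pb$, and since $\psi$ is convex,
\begin{align*}
\Delta_\psi(\Pb,\W_1)&=k\psi(1)+(n-k)\psi(0)-n\psi(k/n)
\le k\big(\psi(1)-\psi(0)-\psi'(0)\big)\\
&=\frac k\alpha\Big((1+\delta)\ln\big(1+\tfrac1\delta\big)-1\Big)
+k\Big((1+\eps)\ln\big(1+\tfrac1\eps\big)-1\Big)\le A.
\end{align*}
The last step uses $x\ln(1+1/x)\le1$. Summing over the trials, we get
\begin{equation}\label{eq:tele}
\sum_t\tr(\Pb\X_t)\le A+\sum_tg_t.
\end{equation}

Apply Lemma~\ref{lem:step} to $g_t$, with block $1$ formed by the eigenvalues
$w$ of $\W_t$ that satisfy $\rho w+\gamma\ge1$, and bound the minimum by
$\tr\X_{22}$. This gives $g_t\le\tr(\min\{\I,\rho\W_t+\gamma\I\}\X_t)$, for any
values of the parameters. Part (a) follows.

The predictions in (b) satisfy
$(1-\gamma)(\I-\Gb_t)=\I-\min\{\I,\rho\W_t+\gamma\I\}$. So the same bound on
$g_t$ turns \eqref{eq:tele} into
\[
(1-\gamma)\sum_t\tr((\I-\Gb_t)\X_t)\le A+\sum_t\tr((\I-\Pb)\X_t),
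\]
which implies (b).

For (c), form block $1$ from the eigenvalues with $\rho w+(\rho-1)\delta\ge1$
and bound the minimum by $\tr\X_{11}$. Then $g_t\le(1+\eps)\tr(\Gb_t\X_t)$. By
\eqref{eq:tele}, the regret is at most
$\big(A+\eps\sum_t\tr(\Pb\X_t)\big)/(1+\eps)\le A+\eps kT$.

For diagonal instances, delete the second term of $\psi$, restrict
\eqref{eq:update} to diagonal matrices, and use the last claim of
Lemma~\ref{lem:step} in the standard basis. \qed
\end{proof}

\begin{theorem}\label{th:tuned}
With $L=\ln\max\{N,9\}$,
\[
\Rb(B)\le kr\,(L+\ln L)+O(kr).
\]
For diagonal instances the bound improves to $\frac k\eta(L+\ln L)+O(kr)$. If
$n\ge9h$, then with $L=\ln(n/h)$,
\[
\Rd(T)\le\frac k\eta L+k\ln\min\Big\{\frac nh,T\Big\}+kr\ln L+O(kr).
\]
\end{theorem}

\begin{proof}
Note that $L\ge2$, and choose
\[
\alpha=\Big(1-\frac1L\Big)\eta,\qquad
\delta=\frac{k}{2hLe^L},\qquad
\eps=\frac{\sigma}{2Le^L}.
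\]
The function $\phi$ is convex with $\phi(0)=1$ and $\phi(\eta)=h/k$. Hence
$\rho k\le h-s/L$. In particular $\rho-1\le s/k$, so
$\gamma\le\sigma/(Le^L)$. By \eqref{eq:eta}, the two terms of $A$ satisfy
\begin{align*}
\frac k\alpha\ln\Big(1+\frac1\delta\Big)
&\le\frac k\eta\cdot\frac L{L-1}\big(L+\ln(3L)+\eta\big)
=\frac k\eta(L+\ln L)+O(kr),\\
k\ln\Big(1+\frac1\eps\Big)
&\le k\Big(L+\ln(3L)+\ln\frac1\sigma\Big)=k(L+\ln L)+O(kr).
\end{align*}
If $e^L\ge n/h$, then $\gamma n\le s/L$ and Theorem~\ref{th:upper}(a) applies.
Otherwise $e^L\ge\sigma^2B/k$, and we use part (b). Its hypothesis holds because
$\gamma h\le s/L$. Its bound is $A+O(kr)$ because
$\gamma B\le k/(\sigma L)\le kr$ and $\gamma\le1/(9L)$.

For $\Rd(T)$ we have $e^L=n/h$. If $T\ge n/h$, use part (a). Otherwise keep
$\alpha$ and $\delta$, set $\eps=1/T$, and use part (c). \qed
\end{proof}

\section{Lower bounds and minimax regrets}\label{sec:lower}

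Each lower bound is proved with a random sequence whose distribution does not
depend on the algorithm. The worst-case regret is at least the expected gain of
the comparator minus the expected gain of the algorithm.

\subsection{Lower bounds for sparse instances}

We begin with the second phase of the construction, which is the one that leaves
the diagonal case. Fix $p\in(0,1)$, $q=1-p$, and an integer $1\le b\le k$. Let
$\Cb$ be the sum of the instances so far, with orthonormal eigenvectors
$\ub_1,\ldots,\ub_n$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. In a
\emph{rotation trial of rank $b$}, we draw $i_1,\ldots,i_b$ from
$\{1,\ldots,k\}$ and $j_1,\ldots,j_b$ from $\{k+1,\ldots,n\}$, uniformly without
replacement. We also draw independent uniform signs $\xi_1,\ldots,\xi_b$. The
instance is
\[
\X=\sum_{\nu=1}^b\x_\nu\x_\nu^\top,\qquad
\x_\nu=\sqrt p\,\ub_{i_\nu}+\xi_\nu\sqrt q\,\ub_{j_\nu}.
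\]
This is a projection of rank $b$. For $b=1$ it is an ordinary PCA instance.

\begin{lemma}\label{lem:rot}
Let $\Cb_0\succeq0$ be a random matrix with $\E\Lambda(\Cb_0)\ge y\ge0$, and let
$\Cb_M$ be the sum after $M$ further rotation trials of rank $b$. Then
\[
\E\Lambda(\Cb_M)\ge y+pbM+qk\ln\Big(1+\frac{pbM}{y+2k}\Big).
\]
The expected gain of any algorithm in these trials is at most
$pbM+bMh/(n-k)$.
\end{lemma}

\begin{proof}
Let $\Pb$ project onto $\ub_1,\ldots,\ub_k$. Given the past, the instance has
mean $\frac{bp}k\Pb+\frac{bq}{n-k}(\I-\Pb)$. Every $\Gb\in\mathcal{W}_h$ has
$\tr(\Gb\Pb)\le k$ and $\tr(\Gb(\I-\Pb))\le h$. This proves the second claim.

For the first claim, consider a drawn pair $(i,j)$. In the plane of $\ub_i$ and
$\ub_j$, the matrix $\Cb+\X$ is
\[
\begin{pmatrix}\lambda_i+p&\ \pm\sqrt{pq}\\ \pm\sqrt{pq}&\ \lambda_j+q\end{pmatrix}
\succeq
\begin{pmatrix}\lambda_i+p&\ \pm\sqrt{pq}\\ \pm\sqrt{pq}&\ 0\end{pmatrix}.
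\]
The top eigenvalue on the right is $\lambda_i+p+v$, where $v>0$ solves
$v(\lambda_i+p+v)=pq$. This equation implies $v\le q$, and hence
$v\ge pq/(\lambda_i+1)$. The $b$ planes are orthogonal to each other and to the
eigenvectors that were not drawn. So in the list $\ub_1,\ldots,\ub_k$ we may
replace each drawn $\ub_i$ by the best unit vector of its plane, and the list
stays orthonormal. By Jensen's inequality,
\[
\E[\Lambda(\Cb+\X)\mid\Cb]
\ge\Lambda(\Cb)+\frac bk\sum_{i=1}^k\Big(p+\frac{pq}{\lambda_i+1}\Big)
\ge\Lambda(\Cb)+bp\Big(1+\frac q{1+\Lambda(\Cb)/k}\Big).
\]

Put $\zeta_t=1+\Lambda(\Cb_t)/k$, $\theta=bp/k<1$ and $f(z)=z+\theta(1+q/z)$. We
have shown $\E\zeta_{t+1}\ge\E f(\zeta_t)$. On $[1,\infty)$ the function $f$ is
convex and increasing. By induction $\E\zeta_t\ge z_t$, where $z_0=1+y/k$ and
$z_{t+1}=f(z_t)$. This recursion can be written as
\[
\frac{z_{t+1}+q}{z_t+q}=1+\frac\theta{z_t}.
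\]
Using $x\ge\ln(1+x)$ and then $z_M\ge z_0+\theta M$, we find
\[
z_M-z_0-\theta M=q\sum_{t=0}^{M-1}\frac\theta{z_t}
\ge q\ln\frac{z_M+q}{z_0+q}\ge q\ln\Big(1+\frac{\theta M}{z_0+1}\Big).
\]
Multiplying by $k$ completes the proof. \qed
\end{proof}

The lemma needs no eigengap, so it can follow any first phase. We use it in the
following form.

\begin{lemma}\label{lem:append}
Let $L\ge2$ and $0<N'\le\min\{n/h,e^L\}$. Suppose that on a random sequence the
comparator has expected gain at least $y$, where $0\le y\le2kLr^2$, and every
algorithm has expected gain at most $y'$. Append $M$ rotation trials of rank $b$
with $p=1/L$, where $kN'/3\le bM\le kN'/2$. Then every algorithm has expected
regret at least
\[
y-y'+k(\ln N'-2\ln L)-5kr.
\]
\end{lemma}

\begin{proof}
We have $bMh/(n-k)\le k$, because $n-k\ge n/2$. Also
$pbM/(y+2k)\ge e^v$ for $v=\ln\big(N'/(12L^2r^2)\big)\le L$. By
Lemma~\ref{lem:rot}, the expected regret is at least
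\[
y-y'+(1-1/L)kv-k\ \ge\ y-y'+k(v-2).
\]
Finally, $2+\ln12+2\ln r\le5r$. \qed
\end{proof}

In the first phase, every coordinate receives a Poisson number of unit gains. We
choose the mean $\tau$ so that the largest count in a group of coordinates is
about $e^\eta\tau$.

\begin{lemma}\label{lem:poisson}
For $\ell\ge1$, let
\[
J=\eta-1+e^{-\eta},\qquad a=\lfloor\ell/J\rfloor,\qquad
\tau=ae^{-\eta},\qquad d=\lfloor61\,\ell e^\ell\rfloor,
\]
and let $Z_1,\ldots,Z_d$ be independent Poisson variables with mean $\tau$. Then
\[
a\le2\ell r^2,\qquad
ka-h\tau\ge\frac{k\ell}\eta-k,\qquad
\E\min\{a,\max_iZ_i\}\ge a-6r.
\]
\end{lemma}

\begin{proof}
We have $\eta^2/(2+\eta)\le J\le\min\{\eta,\eta^2/2\}$, where the lower bound is
again $\tanh\frac\eta2\le\frac\eta2$. Hence $1/J\le2r^2$, which gives the first
claim. By the definition of $\eta$,
\[
ka-h\tau=ka\Big(1-\frac{1-e^{-\eta}}\eta\Big)=\frac{kaJ}\eta
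\ge\frac{k(\ell-J)}\eta\ge\frac{k\ell}\eta-k.
\]

The third claim is trivial for $a=0$, so let $a\ge1$. Then
$a\ge\ell/(2J)\ge1/\eta^2$. For every integer $0\le j\le1/\eta$, the bound
$a!\le e\sqrt a\,(a/e)^a$ gives
\[
\Pr[Z_1=a+j]=e^{-aJ-\eta j}\,\frac{e^{-a}a^a}{a!}\prod_{i=1}^j\frac1{1+i/a}
\ge e^{-\ell-1}\,\frac{e^{-j^2/a}}{e\sqrt a}
\ge\frac{e^{-\ell-3}}{r\sqrt{2\ell}}.
\]
There are at least $r/2$ such integers, so
$\Pr[Z_1\ge a]\ge e^{-\ell}/(60\sqrt\ell)$. Since $d-1\ge60\,\ell e^\ell$, the
probability that all of $Z_2,\ldots,Z_d$ are below $a$ is at most
$e^{-\sqrt\ell}\le1/\ell$. Moreover, using $r\min\{1,\eta\}\le2$,
\[
\E(a-Z_1)_+\le a-\tau+\sqrt\tau\le a\min\{1,\eta\}+\sqrt a
\le4\ell r+r\sqrt{2\ell}\le6\ell r.
\]
By independence, $\E(a-\max_iZ_i)_+\le6\ell r\cdot\frac1\ell=6r$. \qed
\end{proof}

We now join the two phases.

\begin{theorem}\label{th:sparse}
Let $N\ge9$ and $L=\ln N$. For every algorithm of rank $h$, there is a sequence
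of at most $T$ unit vectors on which its regret is at least
\[
kr\,(L-2\ln L-21).
\]
There is also a sequence of at most $T$ standard basis vectors on which its
regret is at least $\frac k\eta(L-2\ln L)-16kr$.
\end{theorem}

\begin{proof}
Both bounds are negative for $L<15$, so assume $L\ge15$. Apply
Lemma~\ref{lem:poisson} with $\ell=L-2\ln L-8\ge1$. Then
$d\ell\le61L^2e^\ell\le N/48$. In particular $kd\le n$. With \eqref{eq:eta} we
also get
\[
\mu:=kd\tau\le2kr^2d\ell\le\frac{9k}{2\sigma^2}\cdot\frac N{48}\le\frac T{10}.
\]

\emph{First phase.} Draw a Poisson variable $Q$ with mean $\mu$, and then $Q$
independent vectors, each uniform among the first $kd$ standard basis vectors.
Present the first $\min\{Q,\lfloor T/2\rfloor\}$ of them. Even if it is told
$Q$, the algorithm gains at most $h/(kd)$ per trial in expectation. Its expected
gain in this phase is therefore at most $y'=h\tau$.

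Among all $Q$ vectors, the counts of the $kd$ coordinates are independent
Poisson variables with mean $\tau$. Split the coordinates into $k$ groups of
size $d$, and let the comparator take the most frequent coordinate of each
group. By Lemma~\ref{lem:poisson}, these coordinates cover at least $k(a-6r)$ of
the $Q$ vectors in expectation. If $\mu>0$, the number of vectors that are not
presented is at most $(Q-2\mu)_+\le(Q-\mu)^2/(4\mu)$, and the last expression
has mean $1/4$. If $\mu=0$, there are no such vectors. So the expected gain of
the comparator is at least
\[
y=\max\{0,\ k(a-6r)-1/4\}.
\]
By Lemma~\ref{lem:poisson}, $y\le2kLr^2$ and
\[
y-y'\ge\frac{k\ell}\eta-8kr\ge\frac k\eta(L-2\ln L)-16kr.
\]
This proves the second claim.

\emph{Second phase.} Append $M=\lfloor kN/2\rfloor\le T/2$ rotation trials of
rank one. Lemma~\ref{lem:append} with $N'=N$ adds $k(L-2\ln L)-5kr$ to the bound
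above. Since $k/\eta+k=kr$, the first claim follows. \qed
\end{proof}

Theorems~\ref{th:tuned} and~\ref{th:sparse}, together with \eqref{eq:TB}, give
the main result.

\begin{corollary}\label{cor:main}
If $N\ge9$, then $\Rs(T)$ and $\Rb(T)$ both satisfy \eqref{eq:main}. When the
instances are restricted to be diagonal, both are given by \eqref{eq:maindiag}.
\end{corollary}

To cover bounded $N$ as well, we adapt the pairing argument of
\cite[Theorem~3]{nkw}.

\begin{lemma}\label{lem:short}
For $T\ge k$, we have $\Rs(T)=\Omega(\min\{\sqrt{kT},\,kh/s\})$.
\end{lemma}

\begin{proof}
If $s>k/4$, then $kh/s<5k$. Present $k$ independent uniform standard basis
vectors. The comparator gains $k$, and the algorithm gains $kh/n\le k/2$ in
expectation.

If $s\le k/4$, present $M=\min\{T,\lfloor k^3/(16s^2)\rfloor\}\ge k$ independent
vectors, each uniform among the first $2k$ standard basis vectors. The algorithm
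gains at most $M/2+Ms/(2k)$ in expectation. Pair up the $2k$ coordinates, and
let $Z$ be the difference of the two counts in a pair. With $v=M/k\ge1$ we have
$\E Z^2=v$ and $\E Z^4\le v+3v^2\le4v^2$. H\"older's inequality gives
$\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt v/2$. By taking the better
coordinate of each pair, the comparator gains at least $M/2+\sqrt{kM}/4$ in
expectation. Since $Ms/(2k)\le\sqrt{kM}/8$, the regret is at least
$\sqrt{kM}/8$. This suffices because $h\le5k/4$. \qed
\end{proof}

\begin{corollary}\label{cor:order}
For all $k<h\le n/2$ and $T\ge k$, both $\Rs(T)$ and $\Rb(T)$ are
\[
\Theta\Big(\frac{kh}s\,\ln\big(1+\sqrt N\big)\Big).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:eta}, $kr=\Theta(kh/s)$. For $N\ge1$, the upper bound is
Theorem~\ref{th:tuned}. For $N<1$ we have $(kh/s)\sqrt N=\sqrt{kT}$, and the
loss version of MEG has regret at most $\sqrt{2kT}+k$ on sequences with budget
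$T$, even with rank $k$ \cite{pca,nkw}. The lower bound is
Theorem~\ref{th:sparse} when $N$ exceeds a large constant. Otherwise it is
Lemma~\ref{lem:short}, since $\sqrt{kT}\ge(kh/s)\sqrt N$. \qed
\end{proof}

So the rate $\sqrt{kT}$ of \cite{nkw} persists until $T$ is about $kh^2/s^2$.
From then on the regret grows logarithmically, and its order stops growing when
$T$ is about $khn/s^2$.

\subsection{Lower bound for dense instances}

With dense instances, the first phase fits into far fewer trials. As a result,
the two terms of the regret have different logarithms.

\begin{theorem}\label{th:dense}
Let $n\ge9h$, $L=\ln(n/h)$ and $T\ge r^3L^2$. Then
\[
\Rd(T)\ge\frac k\eta L+k\ln\min\Big\{\frac nh,T\Big\}-kr\,(2\ln L+26).
\]
\end{theorem}

\begin{proof}
The bound is negative for $L<15$. For $L\ge15$, apply Lemma~\ref{lem:poisson}
with $\ell=L-2\ln L-8$, so that $kd\le n$ as before. Let
$T_1=\lfloor T/2\rfloor\ge T/3$. For $t\le T_1$ and $i\le kd$, draw independent
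Poisson variables $Z_{t,i}$ with mean $\tau/T_1$. Let $\X_t$ be diagonal, with
entries $\min\{1,Z_{t,i}\}$ for $i\le kd$ and zeros elsewhere. The instances are
independent and $\E\X_t\preceq(\tau/T_1)\I$. Hence the algorithm has expected
gain at most $y'=h\tau$.

The totals $Z_i=\sum_tZ_{t,i}$ are independent Poisson variables with mean
$\tau$. Given the totals, the $Z_i$ units of coordinate $i$ fall into
independent uniform trials. Among any fixed $\min\{a,Z_i\}$ of these units, the
expected number of pairs that share a trial is at most $a^2/(2T_1)\le6r$. So the
conditional expected gain of coordinate $i$ is at least $\min\{a,Z_i\}-6r$. By
taking the largest total in each of $k$ groups of size $d$, the comparator has
expected gain at least $y=\max\{0,k(a-12r)\}$. By Lemma~\ref{lem:poisson},
$y\le2kLr^2$ and
\[
y-y'\ge\frac k\eta(L-2\ln L)-21kr.
\]
Now let $N'=\min\{n/h,T\}\ge6$, append $\lfloor N'/2\rfloor$ rotation trials of
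rank $k$, and apply Lemma~\ref{lem:append}. \qed
\end{proof}

This matches the last bound of Theorem~\ref{th:tuned}.

\begin{corollary}
For $n\ge9h$ and $T\ge r^3\ln^2(n/h)$,
\[
\Rd(T)=\frac k\eta\ln\frac nh+k\ln\min\Big\{\frac nh,T\Big\}
\pm O\Big(kr\ln\ln\frac nh\Big).
\]
\end{corollary}

\subsection{Budget bounds for large subspaces}\label{sec:large}

It remains to treat $h>n/2$. Here the order of the regret follows from known
results. Put $m=n-k$ and $K=m\ln(n/m)\le k$. We use two facts about algorithms
of rank $k$.
\begin{enumerate}
\item[(i)] On a dense sequence with comparator loss $B^*$, the loss version of
MEG with learning rate $\alpha>0$ has loss at most
$(\alpha B^*+K)/(1-e^{-\alpha})$. When tuned for the budget $B$, it has regret
at most $\sqrt{2KB}+K$ \cite{pca,nkw,nkwj}.
\item[(ii)] For $T\ge n\log_2(n/m)$, every algorithm has regret
$\Omega(\sqrt{KmT/n})$ on some sparse sequence of length $T$
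\cite[Theorems~3 and~4]{nkw}; see also \cite{nkwj}.
\end{enumerate}

\begin{theorem}\label{th:large}
For $h>n/2$ and $B\ge K$,
\[
\Rb(B)=\Theta\Big(\min\Big\{\sqrt{KB},\ \frac{K(n-h)}s\Big\}\Big).
\]
The upper bound holds for all $k<h<n$.
\end{theorem}

\begin{proof}
The bound $O(\sqrt{KB})$ is part of (i). For the other upper bound, run the
algorithm in (i) with $\alpha=s/(n-h)$. Replace each of its predictions
$\W_t\in\mathcal{W}_k$ by $\I-\frac{n-h}m(\I-\W_t)\in\mathcal{W}_h$. This
multiplies the loss by $(n-h)/m$. Since
$1-e^{-\alpha}\ge\alpha/(1+\alpha)=s/m$, the new loss is at most
$B^*+K(n-h)/s$.

We combine two lower bounds. First, present uniform standard basis vectors until
$k$ distinct ones have appeared. The comparator has no loss. The algorithm loses
$(n-h)/n$ per trial in expectation, and the expected number of trials is
$\sum_{j=m+1}^nn/j\ge\frac n2\ln\frac nm$. Hence
\begin{equation}\label{eq:coupon}
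\Rb(B)\ge\frac{K(n-h)}{2m}.
\end{equation}
Second, let $3K\le B'\le B$ and $T=\lfloor B'n/m\rfloor$. Since
$Kn/m\ge k\ge1$, we have $T\ge2B'n/(3m)\ge n\log_2(n/m)$. On a sparse sequence
of length $T$, the comparator has loss at most $mT/n\le B'$. Multiplying the
predictions of a rank $h$ algorithm by $k/h$ gives a rank $k$ algorithm, and it
raises the regret by at most $sT/h\le2sB'/m$. So (ii) gives an absolute constant
$c>0$ with
\begin{equation}\label{eq:reduce}
\Rb(B)\ge c\sqrt{KB'}-2sB'/m.
\end{equation}

Take $B'=\min\{B,\,c^2Km^2/(16s^2)\}$. If $B'\ge3K$, then \eqref{eq:reduce} is
at least $\frac c2\sqrt{KB'}$, which suffices. Otherwise, either $s=\Omega(m)$,
or both $s\le m/2$ and $B<3K$. In each of these cases the claimed minimum is
$O(K(n-h)/m)$, and \eqref{eq:coupon} applies. \qed
\end{proof}

\section{Conclusion}\label{sec:conc}

Extra dimensions turn the square root regret of online PCA into a logarithm, and
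we found the coefficient of that logarithm. It is the sum of $k/\eta$ for
selecting among known directions and $k$ for learning the directions. Each
summand corresponds to one phase of the lower bound and to one term of the
regularizer.

Two gaps remain. In \eqref{eq:main}, our bounds place the second-order term
between $-2\ln\ln N$ and $\ln\ln N$, up to additive constants, and we do not
know whether it is bounded. For dense instances, Theorem~\ref{th:dense} does not
cover horizons below $r^3\ln^2(n/h)$.

There is also a statistical question. For i.i.d.\ unit vectors, returning the
prediction of a uniformly random trial gives a subspace of dimension $h$. Its
expected compression loss exceeds that of the best $k$-dimensional subspace by
at most $\Rs(T)/T$. This is $O\big(\frac{kh}{sT}\ln(T+1)\big)$, in any dimension
and with no eigengap. Our rotation adversary accumulates its logarithm over many
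time scales, so it gives no such lower bound for a single final prediction. We
conjecture that for fixed $k<h$ and $n\ge T$, the minimax excess risk is
$(1+o(1))\frac k\eta\frac{\ln T}T$, so that the second summand is specific to
the online problem.

\end{document}
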